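# The Limits of Black-Box Parallelisation for Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be gained by parallelising a convex learning algorithm as a black box. For Lipschitz losses in dimension $d$, the best regret obtainable from any number of runs on at most $n$ examples each is $\Theta(\min\{\sqrt d/n,\,1/\sqrt n\})$. In fixed dimension, the datasets can therefore shrink to the square root of the sequential sample size and no further, which rules out polylogarithmic time. If the runs use disjoint datasets of equal size, as in the Radon machine, then already in the plane no aggregation rule gains more than a constant factor. Example weights change the answer. One round of runs on $d+1$ weighted examples each, followed by a new aggregation rule, achieves any accuracy. For polylogarithmic $d$, this takes polylogarithmic time on quasi-polynomially many processors. The number $d+1$ is optimal and, for one round, polynomially many processors do not suffice.

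## 1 Introduction

This paper gives matching upper and lower bounds on the accuracy of parallel learning schemes that use an existing learning algorithm without looking inside it. Such schemes are attractive because one implementation serves many learning problems. Our bounds show what that generality costs.

We work with regularised risk minimisation. A *problem* in dimension $d$ consists of a compact convex subset $\mathcal F$ of the Euclidean unit ball of $\mathbb R^d$, a loss $\ell(f,z)$ that is convex and $1$-Lipschitz in $f\in\mathcal F$, and a continuous convex regulariser $\Omega:\mathcal F\to[0,1]$. Examples $z_1,\dots,z_N$ are drawn iid from an unknown distribution $\mathcal D$. On a dataset that contains $m_i$ copies of $z_i$, a *base learner* returns

$$\mathcal L(m)\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_i m_i\,\ell(f,z_i)+\Omega(f).\tag{1}$$

The *regret* of a hypothesis is

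$$\mathcal Q(f)=\mathbb E\,\ell(f,z)-\min_{f'\in\mathcal F}\mathbb E\,\ell(f',z).\tag{2}$$

A method has an *$(\varepsilon,\Delta)$-guarantee* if its output satisfies $P(\mathcal Q>\varepsilon)\le\Delta$ for every $\mathcal D$ and every base learner.

Kamp, Boley, Missura, and Gärtner [5] call a parallelisation effective if it reaches such a guarantee in time polylogarithmic in the sequential sample complexity. Their *Radon machine* runs $\mathcal L$ on disjoint subsets of the data and merges the hypotheses by iterated Radon points. Their analysis reduces $\Delta$, but each subset must by itself be large enough for regret $\varepsilon$. The polylogarithmic runtime thus applies when $\Delta\to0$ with $\varepsilon$ fixed. We ask whether any black-box scheme can do the same for $\varepsilon$.

**Definition 1.** A *call* is a non-zero vector $m$ of non-negative integers. Its *size* is $\sum_i m_i$, its *support* is the number of its non-zero entries, and its *answer* is $\mathcal L(m)$. A *black-box scheme* knows the problem, chooses $N$, and outputs a point of $\mathcal F$. Its only access to the examples is through the answers to its calls. It may be randomised and adaptive, and its computation and number of calls are unrestricted. An *$(n,s)$-scheme* uses only calls of size at most $n$ and support at most $s$.

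This covers the Radon machine, averaging, bagging, and bootstrap bias correction. Let $\varepsilon^*(n,s,d)$ be the infimum of all $\varepsilon$ such that every problem in dimension $d$ has an $(n,s)$-scheme with an $(\varepsilon,1/4)$-guarantee. Put

$$\alpha=\frac{\sqrt{\min\{n,d\}}}{n},\qquad \beta=\sqrt{\max\Big\{0,\ \frac1s-\frac1{d+1}\Big\}}.\tag{3}$$

Our main result determines $\varepsilon^*$ in all three parameters.

**Theorem 2.** *For all $d\ge1$ and $1\le s\le n$,*

$$\frac{\alpha+\beta}{28}\ \le\ \varepsilon^*(n,s,d)\ \le\ 8(\alpha+\beta).$$

Suppose first that the learner takes ordinary datasets, so that a call of size $n$ costs at least $n$ steps. For regret $\varepsilon$, calls of size $\Theta(\min\{\sqrt d/\varepsilon,\,1/\varepsilon^2\})$ are necessary and sufficient. For fixed $d$ and $\Delta$, this is the square root of the sequential sample complexity $\Theta(1/\varepsilon^2)$. Hence no black-box scheme is effective as $\varepsilon\to0$, however much data and however many processors it uses.

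Suppose instead that the learner accepts the $m_i$ as weights written in binary. Then $d+1$ examples per call, with weights of $O(\log(d/\varepsilon))$ bits, suffice. Section 2 turns this into an effective parallelisation.

Section 3 states the lower bounds behind Theorem 2 and shows that few rounds require superpolynomially many processors. Section 4 shows that examples must be shared between calls: with disjoint subsets, every aggregation rule fails. Section 5 discusses the scope of the model and Section 6 reviews earlier work. The proofs are in Section 7 and Appendix A.

## 2 From Radon Machines to Carathéodory Machines

Our scheme runs the base learner on overlapping datasets and returns a weighted average of the answers. The weights are chosen so that every example receives about its intended share, and so that the answer is almost uncorrelated with the share of any one example. Both conditions can be checked without evaluating the loss.

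Let $L_1,\dots,L_p$ be convex $1$-Lipschitz functions on $\mathcal F$, and let $\omega$ be continuous and convex. For a probability vector $a\in\mathbb R^p$, write $R_a=\sum_i a_iL_i+\omega$. Call $f$ *$\eta$-optimal for $a$* if $R_a(f)\le\min R_a+\eta$.

Let $B(p,n,s)$ be the set of probability vectors in $\frac1n\mathbb Z^p$ with at most $s$ non-zero entries. If $L_i=\ell(\cdot,z_i)$ and $\omega=\Omega/n$, then for each $b$ in this set the answer to the call $nb$ is $0$-optimal for $b$.

**Definition 3.** Fix a probability vector $a$ and hypotheses $f_b\in\mathcal F$ for $b\in B(p,n,s)$. The *imbalance* of a probability distribution $w$ on $B(p,n,s)$ is

$$\Gamma(w)=\sum_{i=1}^p\Big\|\sum_b w_b\,(b_i-a_i)\,(1,f_b)\Big\|,\qquad\text{where }(1,f_b)\in\mathbb R^{d+1}.$$

The next two propositions say that small imbalance certifies a good hypothesis, and that small imbalance can always be achieved.

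**Proposition 4.** *If each $f_b$ is $\eta$-optimal for $b$, then $\sum_b w_bf_b$ is $(\eta+4\Gamma(w))$-optimal for $a$.*

**Proposition 5.** *For every $a$ and every choice of the $f_b$, there is a distribution $w$ with $\Gamma(w)\le\alpha+2\beta$.*

Both are proved in Section 7. Applied with $p=N$, they give the upper bound of Theorem 2, but finding $w$ is then a large convex program. The *Carathéodory machine* avoids this by treating groups of examples as single loss functions and recursing.

---

**Algorithm 1: Carathéodory machine**

**Input:** learner $\mathcal L$, $N$ examples, and a call size $n$ with $d<n\le N$. Put $s=d+1$ and $h=\lceil\log_2N\rceil$.

**Output:** $\mathrm{Solve}(1/N,\dots,1/N)$.

$\mathrm{Solve}(a)$, for a probability vector $a\in\mathbb R^N$ with $t$ non-zero entries:

1. If $t\le2s$, put $p=t$ and $n'=n$. Otherwise put $p=2s$ and $n'=hn$.
2. **Partition** $\{i:a_i>0\}$ into non-empty groups $G_1,\dots,G_p$ of size at most $\lceil t/p\rceil$. Put $\bar a_j=\sum_{i\in G_j}a_i$.
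3. **For all** $b\in B(p,n',s)$ in parallel:
   - put $a^b_i=b_ja_i/\bar a_j$ for $i\in G_j$, and $a_i^b=0$ outside the groups;
   - put $f_b=\mathcal L(na^b)$ if $t\le2s$, and $f_b=\mathrm{Solve}(a^b)$ otherwise.
4. **Find** $w$ whose imbalance with respect to $\bar a$ is at most $2\sqrt d/n'$.
5. **Return** $\sum_b w_bf_b$.

---

A *round* is a batch of calls chosen before any of their answers is seen. We measure time on a PRAM with unit-cost real arithmetic, including square roots. Let $T_{\mathcal L}$ bound the time of one call.

**Theorem 6.** *Algorithm 1 makes one round of at most $(Nn)^{d+1}$ distinct calls, each of size $n$ and support at most $d+1$. It runs in time $T_{\mathcal L}+\mathrm{poly}(d,\log N)$ on $2^{O(d\log^2N+d^3\log N)}$ processors. Its output minimises $\frac1N\sum_i\ell(\cdot,z_i)+\Omega/n$ to within $16\sqrt d/n$. For $\varepsilon,\Delta\in(0,1)$, it has an $(\varepsilon,\Delta)$-guarantee with*

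$$n=\max\Big\{d+1,\Big\lceil\frac{34\sqrt d}{\varepsilon}\Big\rceil\Big\},\qquad N=\Big\lceil\frac{128}{\varepsilon^2}\Big(d\ln\frac{17}\varepsilon+\ln\frac1\Delta\Big)\Big\rceil.$$

The proof is in Appendix A.1. Assume, as in [5], that the Radon number $d+2$ is polylogarithmic in the sample complexity. Assume also that the learner accepts weights, so that $T_{\mathcal L}$ is polynomial in $d$ and $\log n$. Then Theorem 6 gives polylogarithmic time on quasi-polynomially many processors, for accuracy and confidence together. It uses polynomially many examples, where the Radon machine uses quasi-polynomially many.

## 3 Runtime and Processor Complexity

We now show that the size and support of the calls in Theorem 6 are necessary, and then bound their number. All but one of our hard problems use the *linear loss* $\ell(f,z)=\langle z,f\rangle$ with $\|z\|\le1$. These are support vector problems: for $z=-yx$ and $\|x\|,\|f\|\le1$, the hinge loss equals $1+\langle z,f\rangle$.

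The first obstruction is that integer multiplicities cannot reveal a small shift common to all examples.

**Proposition 7.** *Let $q=\min\{n,d\}$. Consider the linear loss on $\mathcal F=[0,q^{-1/2}]^q$, with $\Omega(f)=\lambda\|f\|^2/2$ for any $\lambda\in[0,1/8]$. There are two distributions such that every scheme with calls of size at most $n$ has $P(\mathcal Q\ge\alpha/16)\ge1/2$ on one of them.*

The second obstruction is that a few examples cannot cancel each other's gradients, whatever their weights.

**Proposition 8.** *For $s\le d$, there are a problem in dimension $d$ and two distributions such that every scheme with calls of support at most $s$ has $P(\mathcal Q\ge\beta/12)\ge1/2$ on one of them.*

In both constructions the minimiser in (1) is unique, so the bounds hold for every base learner. By Proposition 8, support $d$ is insufficient when $\varepsilon<1/(12(d+1))$. More generally, support $\Omega(\min\{d,1/\varepsilon^2\})$ is needed. The assumption of a polylogarithmic Radon number therefore cannot be dropped, even with weights.

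**Theorem 9.** *Let $1\le k<d$ and $0<3\varepsilon\le2^{-k}$. There is a problem in dimension $d$ with linear loss on which every $k$-round scheme with an $(\varepsilon,1/4)$-guarantee and calls of support at most $s$ makes, in the worst case, at least*

$$\frac14\Big(3\sqrt s\,(3\varepsilon)^{1/k}\Big)^{-\lfloor(d-1)/k\rfloor}$$

*calls. The size of the calls is unrestricted.*

The proof is in Appendix A.2. Let $s>d\ge2$ both be polylogarithmic in $1/\varepsilon$. Theorems 6 and 9 show that the optimal number of calls in one round is $\varepsilon^{-\Theta(d)}$. For $d\ge\log^3(1/\varepsilon)$, the lower bound remains superpolynomial with $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds. Making that many calls in polylogarithmic time takes superpolynomially many processors.

## 4 Aggregation over Disjoint Subsets

A *splitting scheme* is a black-box scheme that uses no example in two different calls. The Radon machine is one, and it remains one if Radon points are replaced by any other aggregation rule.

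For linear losses, a single run on $n$ examples with mean $\bar z$ has regret at most $2\|\bar z-\mathbb Ez\|+1/n$, which is at most $3/\sqrt n$ in expectation. In the worst case, splitting improves on this by only a constant factor.

**Theorem 10.** *Let $n\ge1$ and consider any one of the following cases.*

- *(a) $d\ge2$, and every call consists of exactly $n$ examples, each taken once.*
- *(b) $d\ge4$, and every call consists of at most $n$ examples, each taken once.*
- *(c) $d\ge3$, and every call has support at most $n$, with arbitrary multiplicities.*

*There are a problem with linear loss, a base learner, and three distributions such that every splitting scheme has*

$$P\Big(\mathcal Q\ge\frac1{96\sqrt n}\Big)\ge\frac13$$

*on one of them. In (a) and (b) the minimiser in (1) is almost surely unique. In (c) the learner breaks ties at random in a prescribed way.*

The proof is in Appendix A.3. The answers have exactly the same law under the three distributions, so even an unlimited supply of hypotheses does not help. In (a), two good hypotheses are near-duplicates and share their wins, so that each wins exactly as often as a bad third one. Case (b) also excludes extrapolation across subset sizes.

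A second dimension is essential. On the line, the Radon point of three hypotheses is their median, and the Radon machine attains the optimal rate of Theorem 2.

**Proposition 11.** *For $d=1$ and $\Omega=0$, the Radon machine with subsets of size $n$ and height $O(\log(2n)+\log\log(4/\Delta))$ has a $(16/n,\Delta)$-guarantee.*

This adapts the Berry–Esseen argument of Minsker and Strawn [9]. The details are in Appendix A.4.

## 5 Discussion and Future Work

Equation (1) asks for exact minimisers. **What if the learner is approximate?** The lower bounds still apply, since an exact learner is also an approximate one. By Proposition 4, $\eta$-optimal answers add only $\eta$ to the error of Algorithm 1.

Our schemes reach the data only through the learner. **What lies outside the model?** The lower bounds do not cover methods that evaluate losses or gradients, or that alter the objective in (1). Some restriction of this kind is unavoidable: in low dimension, a cutting-plane method with gradients summed in parallel needs no base learner. The bounds are also worst-case over Lipschitz convex problems, and special classes such as least squares may allow more.

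Theorem 9 restricts the number of rounds. **Do many rounds allow polynomially many calls?** They do, in every dimension. Run online gradient ascent [17] on the variables $v$ in Equation (4) below, with $p=N$. In each step, call the vector $b$ that Lemma 12 provides for the current $v$. Every payoff is then at most $\alpha+2\beta$. The domain has diameter $2\sqrt N$ and the gradients have norm at most $2$, so the online regret after $T$ steps is $O(\sqrt{NT})$. The uniform distribution on the calls made therefore has imbalance at most $\alpha+2\beta+O(\sqrt{N/T})$, and $T=Nn^2$ suffices.

That procedure is sequential. **Can polylogarithmic time be combined with polynomially many processors?** For ordinary datasets, Proposition 7 rules this out. For weighted learners in polylogarithmic dimension, Theorem 9 rules it out for few rounds. We do not settle the case of an arbitrary polylogarithmic number of rounds.

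## 6 Conclusion and Related Work

We have shown how far the black-box approach of Kamp et al. [5] extends from confidence to accuracy. With disjoint subsets it gives no worst-case gain. With overlapping subsets it gives a square-root reduction in fixed dimension. With weights it gives polylogarithmic time. To our knowledge, Theorem 2 is the first tight bound over all schemes of this kind.

The closest lower bound is due to Shamir, Srebro, and Zhang [12]. They give a one-dimensional problem on which averaging, with or without the bias correction of [16], is no better than a single run. They also suggest that cleverer averaging will not help. Theorem 10 proves this for every aggregation rule, and Proposition 11 shows that for Lipschitz losses it takes a second dimension. Arjevani and Shamir [2] prove a single-round lower bound for related quadratic functions under a budget of order $d^2$ bits. Our bounds impose no communication budget and already hold in constant dimension. Karbasi and Larsen [6] prove black-box lower bounds for parallel boosting, where the oracle is a weak learner rather than an exact minimiser.

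On the positive side, averages [16] and medians [9] permit subsets of size about $\sqrt N$ under smoothness or approximate normality. Our upper bound reaches that size in fixed dimension for every Lipschitz convex loss. Hanneke, Moran, Shlimovich, and Yehudayoff [4] show that $d+1$ weighted examples can reproduce the minimiser of a sum of strictly convex losses. Their selection uses full knowledge of the losses, whereas our scheme sees only minimisers. The first step of Lemma 12 is the linear form of their theorem.

Several other ingredients come from earlier work. The random sparsification in Lemma 12 follows Maurey's method and its finite-set refinement [1]. The halving of groups in Algorithm 1 comes from fast Carathéodory algorithms [7, 8]. Proposition 4 is in the spirit of stability bounds [11] and of the stability of bagging [14]. The proof of Theorem 9 hides information round by round, following Nemirovski [10]. The effect behind Theorem 10(a) is known in social choice as vote splitting by clones [15].

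## 7 Proof of Theorem 2

We first prove the two propositions on imbalance, then the two lower bounds, and finally combine them.

*Proof of Proposition 4.* Let $\bar f=\sum_bw_bf_b$, and let $f^*$ minimise $R_a$. Each $L_i$ extends to a convex $1$-Lipschitz function on $\mathbb R^d$, so it has a subgradient $g_i$ at $\bar f$ with $\|g_i\|\le1$. Define the affine function

$$\phi_i(f)=L_i(\bar f)+\langle g_i,f-\bar f\rangle-L_i(f^*)=c_i+\langle g_i,f\rangle.$$

Then $\phi_i\le L_i-L_i(f^*)$, with equality at $\bar f$. Moreover $|c_i|\le3$, so $\|(c_i,g_i)\|\le4$. Since $\phi_i$ is affine and $\omega$ is convex,

$$
\begin{aligned}
R_a(\bar f)-R_a(f^*)
&\le\sum_bw_b\Big[\sum_ia_i\phi_i(f_b)+\omega(f_b)-\omega(f^*)\Big]\\
&\le\sum_bw_b\big[R_b(f_b)-R_b(f^*)\big]-\sum_i\Big\langle(c_i,g_i),\sum_bw_b(b_i-a_i)(1,f_b)\Big\rangle\\
&\le\eta+4\Gamma(w).\qquad\square
\end{aligned}
$$

For Proposition 5 we need a rounding lemma.

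**Lemma 12.** *Let $a\in\mathbb R^p$ be a probability vector, and let $c_i\in\mathbb R$ and $g_i\in\mathbb R^d$ with $\|g_i\|\le1$. Some $b\in B(p,n,s)$ satisfies*

$$\sum_i(b_i-a_i)c_i+\Big\|\sum_i(b_i-a_i)g_i\Big\|\le\alpha+2\beta.$$

*Proof.* Minimise $\sum_ia'_ic_i$ over probability vectors $a'$ with $\sum_ia'_ig_i=\sum_ia_ig_i$. This linear program has $d+1$ equality constraints, so some optimal $a'$ has at most $d+1$ non-zero entries. Since $a$ is feasible, $\sum_ia'_ic_i\le\sum_ia_ic_i$. We round $a'$ by random steps, each of which preserves the vector in conditional expectation.

While the current vector has $j>s$ non-zero entries, take the two smallest, $x$ and $y$, at positions $i$ and $i'$. They satisfy $x+y\le2/j$. Move both masses to $i$ with probability $x/(x+y)$, and to $i'$ otherwise. The change in the weighted sum of the $g_i$ has second moment $xy\|g_i-g_{i'}\|^2\le4/j^2$. The sum of these bounds over $s<j\le d+1$ is at most $4\beta^2$.

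Call the resulting vector $a''$, and round each $na_i''$ down to an integer. The fractional parts sum to an integer $u\le\min\{n,d\}$. Assign these $u$ units independently, with probabilities proportional to the fractional parts, and divide by $n$. The result $b$ lies in $B(p,n,s)$. The change in this step has second moment at most $u/n^2\le\alpha^2$.

The changes are martingale differences. Hence $\mathbb Eb=a'$ and $\mathbb E\|\sum_i(b_i-a_i)g_i\|^2\le\alpha^2+4\beta^2$. The left side of the claimed inequality thus has expectation at most $\alpha+2\beta$. $\square$

*Proof of Proposition 5.* Let each $v_i=(c_i,g_i)$ range over the unit ball of $\mathbb R^{d+1}$. Then

$$\Gamma(w)=\max_v\ \sum_bw_b\sum_i(b_i-a_i)\big(c_i+\langle g_i,f_b\rangle\big).\tag{4}$$

The expression is bilinear in $w$ and $v$, and both domains are compact and convex. By the minimax theorem, it suffices to find for each $v$ one $b$ whose inner sum is at most $\alpha+2\beta$. Since $\|f_b\|\le1$, Lemma 12 provides it. $\square$

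The lower bounds use the following observation.

> **(∗)** Suppose the output of a scheme has the same law under $J$ distributions whose regrets satisfy $\sum_j\mathcal Q_j(f)\ge Jx$ for all $f\in\mathcal F$. Then $P(\mathcal Q_j\ge x)\ge1/J$ for some $j$.

Indeed, the $J$ sets $\{\mathcal Q_j\ge x\}$ cover $\mathcal F$. Constructions in fewer than $d$ dimensions are padded with zero coordinates.

*Proof of Proposition 7.* Let $I$ be uniform on $\{1,\dots,q\}$, and let $\sigma\in\{-1,1\}$ be independent of $I$ with mean $-q/(2n)$. For $\theta\in\{-1,1\}$, let $\mathcal D_\theta$ be the law of

$$z=\frac12\Big(\sigma e_I+\frac{2+\theta}{4n}\mathbf 1\Big).$$

Then $\|z\|\le1$ and $\mathbb Ez=\theta\mathbf 1/(8n)$. Couple the two distributions by using the same $(\sigma,I)$ for each example.

For a call of size $k\le n$, the objective in (1) separates over coordinates. The linear coefficient of $f_j$ is $\frac12\big(A_j+k(2+\theta)/(4n)\big)$, where the integer $A_j$ does not depend on $\theta$. If $A_j\ge0$, the coefficient is positive and the unique minimiser has $f_j=0$. If $A_j\le-1$, the coefficient is at most $-1/8$. Since $\lambda\le1/8$, the unique minimiser then has $f_j=q^{-1/2}$. So no answer depends on $\theta$.

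On the other hand,

$$\mathcal Q_1(f)+\mathcal Q_{-1}(f)=\frac{\langle\mathbf 1,f\rangle}{8n}+\frac{\sqrt q-\langle\mathbf 1,f\rangle}{8n}=\frac\alpha8,$$

and (∗) applies. $\square$

*Proof of Proposition 8.* Let $\mathcal F$ be the unit ball and let $\Omega=0$. Take unit vectors $u_0,\dots,u_d$ with pairwise inner products $-1/d$. They sum to zero. For $\theta\in\{-1,1\}$ put

$$\psi_\theta(f)=\max\Big\{\|f\|-1,\ \frac{\theta f_1-1}2\Big\}.$$

This function is convex and $1$-Lipschitz, and it vanishes on the unit sphere. Under $\mathcal D_\theta$, an example is a pair $(i,\theta)$ with $i$ uniform on $\{0,\dots,d\}$. Its loss is $\frac12\big(\langle u_i,f\rangle+\beta\psi_\theta(f)\big)$.

A call of support at most $s$ minimises $\langle g,f\rangle+\beta\psi_\theta(f)$, where $g=\sum_ib_iu_i$ for a probability vector $b$ with at most $s$ non-zero entries. We have

$$\|g\|^2=\frac{d+1}d\|b\|^2-\frac1d\ \ge\ \frac{d+1}d\,\beta^2\ >\ \beta^2.$$

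Every interior point can thus be improved by moving in direction $-g$. The minimiser lies on the sphere, where $\psi_\theta=0$, so it equals $-g/\|g\|$. Again no answer depends on $\theta$.

The expected loss is $\beta\psi_\theta/2$. Since $\psi_\theta(-\theta e_1/3)=-2/3$ and $\psi_1+\psi_{-1}\ge-1$, we get $\mathcal Q_1+\mathcal Q_{-1}\ge\beta/6$. Apply (∗). $\square$

To pass from empirical to expected loss we use a standard estimate. Write $\hat L=\frac1N\sum_i\ell(\cdot,z_i)$.

**Lemma 13.** *Let $\varepsilon,\Delta\in(0,1)$ and $N\ge128\,\varepsilon^{-2}\big(d\ln(17/\varepsilon)+\ln(1/\Delta)\big)$. With probability at least $1-\Delta$, all $f\in\mathcal F$ satisfy $\mathcal Q(f)\le\hat L(f)-\min\hat L+\varepsilon/2$.*

*Proof.* Let $f^*$ minimise the expected loss. Take an $\varepsilon/8$-net of $\mathcal F$ with at most $(17/\varepsilon)^d$ points. Since $|\ell(f,z)-\ell(f^*,z)|\le2$, Hoeffding's inequality shows that $\mathcal Q(f)-\hat L(f)+\hat L(f^*)$ exceeds $\varepsilon/4$ at a given point with probability at most $e^{-N\varepsilon^2/128}$. This expression is $2$-Lipschitz in $f$. A union bound over the net completes the proof. $\square$

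*Proof of Theorem 2.* Propositions 7 and 8 give $\varepsilon^*\ge\max\{\alpha/16,\beta/12\}\ge(\alpha+\beta)/28$.

For the upper bound, make the call $nb$ for every $b\in B(N,n,s)$. Apply Propositions 4 and 5 with $a$ uniform and $\omega=\Omega/n$. Since $0\le\Omega\le1$, the resulting hypothesis minimises $\hat L$ to within $4(\alpha+2\beta)+1/n\le8(\alpha+\beta)$. By Lemma 13, the remaining error becomes arbitrarily small as $N$ grows. $\square$

## Appendix A Theory

### A.1 Proof of Theorem 6

*Depth and calls.* Suppose $2s<t\le s2^j$. Each group then has at most $2^{j-1}$ elements, so every $a^b$ has at most $s2^{j-1}$ non-zero entries. As $N\le s2^h$, fewer than $h$ levels lie above the bottom one.

The vectors $a^b$ do not depend on any answers, so all calls can be made in one round. Each call has size $n$ and support at most $s$. It can be written as $s$ pairs of an index and a positive multiplicity, with repeated indices allowed. There are thus at most $(Nn)^s$ distinct calls.

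*Step 4.* Since $s=d+1$ and $n'>d$, Proposition 5 gives a distribution of imbalance at most $\sqrt d/n'$. The imbalance depends only on the $w$-average of the matrices with rows $(b_j-\bar a_j)(1,f_b)$, and these have at most $2s^2$ entries. By Carathéodory's theorem, we may take $w$ to have at most $D=2s^2+1$ non-zero weights.

Round these weights to multiples of $1/K$, where $K=3Dn'$, keeping their sum equal to one and changing each by at most $1/K$. The row norms of each matrix sum to at most $2\sqrt2$. The imbalance therefore grows by at most $2\sqrt2D/K\le1/n'$.

So step 4 can be carried out by testing all such rounded distributions in parallel. Since $|B(p,n',s)|\le(n'+1)^{2s}$ and $d<n'\le hN$, there are $2^{O(d^3\log N)}$ candidates. Testing them and selecting a successful one takes time $\mathrm{poly}(d,\log N)$.

*Resources.* The recursion tree has $2^{O(d\log^2N)}$ nodes. We build it from the top, using prefix sums for step 2, then make the calls, and then evaluate it from the bottom. Each level takes time $\mathrm{poly}(d,\log N)$. This gives the stated time and number of processors.

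*Error.* At each node, apply Proposition 4 with $\omega=\Omega/n$ and

$$L_j=\sum_{i\in G_j}\frac{a_i}{\bar a_j}\,\ell(\cdot,z_i).$$

The objective for $\bar a$ equals the objective for $a$, and the objective for $b$ equals the objective for $a^b$. The bottom level contributes error at most $8\sqrt d/n$. Each higher level adds at most $8\sqrt d/(hn)$. The total is at most $16\sqrt d/n$.

For the stated $n$, the output therefore minimises $\hat L$ to within $16\sqrt d/n+1/n\le\varepsilon/2$. Lemma 13 gives the guarantee. $\square$

### A.2 Proof of Theorem 9

Put $q=\lfloor(d-1)/k\rfloor$ and $\gamma=(3\varepsilon)^{1/k}\le1/2$. Split vectors into $k$ blocks of dimension $q$ and a last block of dimension one. Let

$$\mathcal F=\Big\{f:\sum_{t=1}^{k+1}\|f^t\|\le1\Big\},\qquad\Omega=0.$$

For $\theta\in\{-1,1\}$, an example is

$$z=\big(u^1,\ \gamma u^2,\ \dots,\ \gamma^{k-1}u^k,\ \theta\gamma^k/2\big),$$

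where the $u^t$ are independent and uniform on $q^{-1/2}[-\frac12,\frac12]^q$. Then $\|u^t\|\le1/2$ and $\|z\|\le1$. The regret is $\mathcal Q_\theta(f)=\gamma^k(1+\theta f^{k+1})/2$, so $\mathcal Q_1+\mathcal Q_{-1}=3\varepsilon$.

Normalise a call to a probability vector $b$. Write $z_b$ and $u_b^t$ for the corresponding averages over the examples. Our learner selects the first block $t$ in which $z_b$ has the largest norm. It returns $-z_b^t/\|z_b^t\|$ in that block and zero elsewhere. This is an exact minimiser.

Consider a *truncated run*, in which calls of round $t$ are answered by the same rule applied only to blocks $1,\dots,t$. If all these blocks vanish, the answer is zero. The output of this run does not depend on $\theta$. By (∗), for one value of $\theta$ its regret exceeds $\varepsilon$ with probability at least $1/2$.

A call of round $t$ is *exceptional* if $\|u_b^t\|\le\gamma/2$. For any other call, block $t$ of $z_b$ has norm greater than $\gamma^t/2$, while all later blocks have norm at most $\gamma^t/2$. The true and truncated answers then agree. Hence the two runs coincide unless the truncated run contains an exceptional call.

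In the truncated run, the calls of round $t$ are independent of block $t$ of the examples, so we may treat $b$ as fixed. Ball's theorem [3] states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, if the $U_i$ are independent and uniform on $[-\frac12,\frac12]$, then $\sum_ib_iU_i$ has density at most $\sqrt2/\|b\|$. As $\|b\|\ge s^{-1/2}$, the density of $u_b^t$ is at most $(2sq)^{q/2}$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Thus

$$P\big(\|u_b^t\|\le\gamma/2\big)\le(\pi es\gamma^2)^{q/2}\le(3\gamma\sqrt s)^q.$$

A scheme with at most $C$ calls therefore fails with probability at least $1/2-C(3\gamma\sqrt s)^q$. For this to be at most $1/4$, we need $C\ge\frac14(3\gamma\sqrt s)^{-q}$. $\square$

### A.3 Proof of Theorem 10

Each call of a splitting scheme uses fresh examples. If the answer to every permitted call has the same law under three distributions, then so does the output, even for an adaptive scheme. We construct such distributions and apply (∗).

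For $\tau\in[0,1]$, let $\xi$ have density $(1+\tau\operatorname{sign}x)/2$ on $[-1,1]$, so that $\mathbb E\xi=\tau/2$. Let $\zeta$ and $\zeta'$ be uniform on $[-1,1]$, with all three variables independent. For a call, let $S,Y,Y'$ be the sums of $\xi,\zeta,\zeta'$ over its examples, counted with multiplicity.

Put $\tau_0=1/(4\sqrt n)$. For $k\le n$ copies of $\xi$, the likelihood ratio of $\tau=\tau_0$ to $\tau=0$ has second moment $(1+\tau_0^2)^k\le e^{1/16}$. The total variation distance is thus at most $\frac12\sqrt{e^{1/16}-1}<\frac16$. At $\tau=0$, the sum $S$ is symmetric and has a density. Hence every call of support at most $n$ satisfies

$$P(S<0)>1/3\qquad\text{at }\tau=\tau_0.\tag{5}$$

**Case (a).** Let $\mathcal F$ be an equilateral triangle whose vertices $u_1,u_2,u_3$ are unit vectors, and let $\Omega=0$. Under $\mathcal D_j$, let

$$z=\tfrac12\big(\xi u_j+\eta\zeta u_j^\perp\big),$$

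where $u_j^\perp$ is a unit vector orthogonal to $u_j$ and $0<\eta\le1$. The minimiser is almost surely a unique vertex. It is $u_j$ exactly when $S<-\eta|Y|/\sqrt3$. By the symmetry of $Y$, the other two vertices are equally likely.

By (5), we can fix $\eta$ so small that $u_j$ has probability greater than $1/3$ at $\tau=\tau_0$. This probability is continuous in $\tau$ and vanishes at $\tau=1$. Choose $\tau>\tau_0$ at which it equals $1/3$. The answer is now uniform on the three vertices, for every $j$.

The regret is $\mathcal Q_j(f)=\frac\tau4\big(\langle u_j,f\rangle+\frac12\big)$. Its average over $j$ is $\tau/8>1/(32\sqrt n)$.

**Case (c).** Let $\tau=\tau_0$ and $\Omega=0$. The hypothesis space is the tetrahedron $X$ with vertices $0,e_1,e_2,e_3$. Write $\{j,j',j''\}=\{1,2,3\}$. Under $\mathcal D_j$, the loss of $x\in X$ is $-\frac14\xi(x_{j'}+x_{j''})$.

For a given call, let $\rho=P(S>0)$. This depends only on the multiplicities, and $\rho<2/3$ by (5). The learner reads $j$ from any example and proceeds as follows.

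- If $S>0$, it returns $e_{j'}$ or $e_{j''}$ with equal probability.
- Otherwise it returns $e_j$ with probability $\rho/(2(1-\rho))<1$, and $0$ with the remaining probability.

These answers are exact minimisers. Each of $e_1,e_2,e_3$ has probability $\rho/2$, whatever $j$ is. Finally,

$$\sum_j\mathcal Q_j(x)=\frac{\tau_0}8\big(3-2(x_1+x_2+x_3)\big)\ge\frac{\tau_0}8=\frac3{96\sqrt n}.\tag{6}$$

**Case (b).** We build the tie-breaking of case (c) into the objective, using a fourth coordinate that records the size of the call. Let $\tau=\tau_0$ and

$$\mathcal F=\big\{\tfrac12(x,y):x\in X,\ 1/n\le y\le1\big\}.$$

We use $(x,y)$ as coordinates. The parameters $0<\eta<1/(4n^3)$ and $t_1,\dots,t_n\in[-n,n]$ are chosen below. Under $\mathcal D_j$, the loss is

$$\frac14\Big(-\xi(x_{j'}+x_{j''})+\eta\zeta(x_{j'}-x_{j''})+\eta\zeta'x_j-\frac yn\Big).$$

It is linear and $1$-Lipschitz in $f=\frac12(x,y)$.

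For each vertex $v$ of $X$ and each $l\in\{1,\dots,n\}$, assign to the *grid point* $(v,l/n)$ the value

$$\frac14\Big(\frac{l^2}{2n^2}+\eta\,t_l\,\mathbf 1[v=0]\Big)\in[0,1].$$

Let $\Omega(f)$ be the least weighted average of these values over all representations of $f$ as a convex combination of grid points. This function is convex and polyhedral, and it does not depend on $j$. If a single grid point minimises the total loss plus its assigned value, then that point is the unique minimiser in (1).

Consider a call of size $k\le n$. After multiplying the objective by four, the terms that depend on $l$ are, up to a constant,

$$\frac{(l-k)^2}{2n^2}+\eta\,t_l\,\mathbf 1[v=0].$$

Since $2n\eta<1/(2n^2)$, the unique best choice is $l=k$ for every $v$. It remains to compare the vertices $e_{j'},e_{j''},e_j,0$. Their respective values are

$$-S+\eta Y,\qquad-S-\eta Y,\qquad\eta Y',\qquad\eta t_k.$$

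These are almost surely distinct. The first two vertices are equally likely to win, and all four probabilities are continuous in $t_k$.

At $t_k=-n$, the vertex $e_j$ never wins. At $t_k=n$, the vertex $0$ never wins, and the probability of $e_j$ tends to $P(S<0)$ as $\eta\to0$. By (5), we can fix $\eta$ so that this probability exceeds $1/3$ for every $k\le n$. At $t_k=n$, the vertex $e_j$ is then more likely than $e_{j'}$.

By the intermediate value theorem, some $t_k$ makes $e_1,e_2,e_3$ equally likely. The joint law of the four values does not depend on $j$, so the same $t_k$ serves all three distributions and gives the same law of the answer. The coordinate $y$ only adds the non-negative term $(1-y)/(4n)$ to each regret, so the lower bound in (6) still holds. $\square$

### A.4 Proof of Proposition 11

Let $f_0$ be the right endpoint of the interval $\{\mathcal Q\le16/n\}$. We bound the probability that the output exceeds $f_0$. The left endpoint is treated in the same way.

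We may assume that $f_0$ is not the right endpoint of $\mathcal F$. Then $\mathcal Q(f_0)=16/n$, and by convexity the right derivative $\mu$ of $\mathcal Q$ at $f_0$ is at least $8/n$. Let $X_i\in[-1,1]$ be the right derivative of $\ell(\cdot,z_i)$ at $f_0$, so that $\mathbb EX_i=\mu$. A base hypothesis can exceed $f_0$ only if $\sum_{i\le n}X_i\le0$. Let $u^2\le n$ be the variance of this sum.

If $u\le4$, Chebyshev's inequality bounds the probability of this event by $1/4$.

If $u>4$, we use the Berry–Esseen theorem [13]. It states that the distribution function of a standardised sum of $n$ iid variables with variance $\sigma^2$ differs from the standard normal one, $\Phi$, by at most $\mathbb E|X_1-\mu|^3/(2\sigma^3\sqrt n)$. Since $|X_1-\mu|\le2$, this is at most $1/u$. Convexity gives $\Phi(-x)\le1/2-0.238\,x$ on $[0,2]$, so the probability is at most

$$\Phi(-8/u)+1/u\le1/2-0.9/u.$$

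In both cases, a base hypothesis exceeds $f_0$ with probability $p\le1/2-1/(4\sqrt n)$. A median of three replaces $p$ by $3p^2-2p^3$. While $p\ge1/4$, this multiplies $1/2-p$ by at least $11/8$. Once $p\le1/4$, each level replaces $3p$ by at most $(3p)^2$. After $O(\log(2n)+\log\log(4/\Delta))$ levels we have $p\le\Delta/2$. $\square$

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64, 2020.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 2015.

[3] K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97, 1986.

[4] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. In *Conference on Learning Theory*, 2025. arXiv:2504.14572.

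[5] M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1810.03530.

[6] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *Algorithmic Learning Theory*, 2024.

[7] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22, 2012.

[8] A. Maalouf, I. Jubran, and D. Feldman. Fast and accurate least-mean-squares solvers. In *Advances in Neural Information Processing Systems*, 2019.

[9] S. Minsker and N. Strawn. Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658, 2017.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[11] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

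[12] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*, 2014. arXiv:1312.7853.

[13] I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.

[14] J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

[15] T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4, 1987.

[16] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
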